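# Oracle Complexity of Outperformance Inverse Optimization for Integer Programs: A Kalai–Smorodinsky Threshold and a Channel-Capacity Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outperformance inverse optimization looks for objective weights whose optimal solutions dominate the observed actions. Its surrogate, the OS loss, is nonconvex and lies below the convex suboptimality loss. We determine the cost of closing a fraction $\rho$ of the gap between the two losses, for integer programs with weights in the probability simplex.

For any known sets of dominating solutions, the worst-case number of oracle calls equals a covering number of these sets up to polynomial factors, and restarted DC optimization attains it. Here the worst case may use further coordinates and one further observation. When all $N$ observations share a fixed pattern of dominating solutions, this number is $e^{NE}$ up to polynomial factors, where $E$ is a minimum channel capacity. The exponent vanishes exactly when $\rho$ is at most the Kalai–Smorodinsky ratio of the pattern. Up to this ratio one convex program suffices. Beyond it the problem is NP-hard, even for explicitly listed feasible regions. For unrestricted dominating solutions in dimension $d$, the largest fraction attainable in oracle-polynomial time is $\Theta(d^{-1/2})$. All lower bounds hold on instances that admit an outperforming weight.

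## 1. Introduction

Inverse optimization infers an objective function from the decisions of an agent. For integer programs, a standard approach minimizes the suboptimality loss (Mohajerin Esfahani et al., 2018), which is convex and can be evaluated by solving the forward problem.

An imperfect agent should be improved upon rather than imitated. With this aim, Kitaoka (2026) introduced outperformance inverse optimization and the outperformance suboptimality (OS) loss. Choosing one dominating solution for each observation, called a *branch*, turns the OS loss into a convex upper bound. Minimizing all these bounds gives a global minimizer, but there are exponentially many branches. The DC (difference of convex) optimization of that paper visits branches adaptively and may stop at a local minimizer. How to make it reach a global minimizer was left open.

We study how many oracle calls this takes, and what a smaller budget can guarantee. We measure progress by the fraction $\rho\in[0,1]$ of the gap between the two losses that an algorithm closes (§4). Classical inverse optimization achieves $\rho=0$, and global minimization of the OS loss is $\rho=1$. We obtain four results for integer programs with weights in the simplex.

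**Optimality of restarts.** For any known sets of dominating solutions, restarting DC optimization from a smallest "$\rho$-cover" of the branches is worst-case optimal up to polynomial factors among all randomized oracle algorithms. The hard instances keep the given sets and add coordinates and one observation (Proposition 5.4, Theorem 6.1).

**The exact exponent.** If all observations have a fixed pattern of dominating solutions, the worst-case number of calls grows exponentially in $N$ at the rate of a minimum channel capacity (Corollary 6.4). For fixed $k$, with at most $k$ dominating solutions other than the action, the rate for $\rho\ge1/k$ is the binary relative entropy $D(\rho\|1/k)$. In particular, global minimization needs $k^N$ calls up to polynomial factors.

**Dependence on the dimension.** Without restrictions on the dominating solutions, the best fraction attainable in oracle-polynomial time is $\Theta(d^{-1/2})$ (Theorem 6.6).

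**Explicit instances.** For every fixed pattern, one convex program attains its Kalai–Smorodinsky ratio, and any larger constant is NP-hard even if all feasible points are listed (Proposition 5.1, Theorem 7.1). For a fixed number of observations, we determine the running-time exponent up to an additive constant under the Strong Exponential Time Hypothesis (Theorem 7.2).

## 2. Related work

**Outperformance and partial inverse optimization.** Kitaoka (2026, Propositions 5.2 and E.4), building on Pham Dinh and Le Thi (1997), bounds the number of convex subproblems by the number of branches. That paper also shows that the uniform weight has OS loss zero on M$^\natural$-convex regions. For 0-1 programs, dominating an action means containing prescribed elements, as in partial inverse optimization. Exact versions of that problem are NP-hard (Gassner, 2010), and many are $\Sigma_2^p$-complete (Grüne et al., 2026).

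**Nonconvex optimization with oracles.** Brieden et al. (2001) prove oracle lower bounds for norm maximization, and Barvinok (2014) approximates convex bodies by polytopes with few vertices. Pirani (2026) gives upper bounds for global DC optimization by cutting planes. Our oracle argument hides a random modification of a known region, as in Goemans et al. (2009). Esmer et al. (2023) prove a result of a similar form to ours for monotone subset minimization: a sampling algorithm has the optimal exponential cost at every approximation ratio.

**Bilinear and robust optimization.** El Housni et al. (2021) approximate bilinear programs over packing polytopes within a factor depending on the numbers of constraints. We use their linear relaxation with a different rounding. A square-root guarantee for affine policies is due to Bertsimas and Goyal (2012). Replacing a set by one scaled dominating point is familiar from the analysis of static solutions (Bertsimas et al., 2011).

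**Position of this paper.** We give matching upper and lower bounds for approximating the OS loss. The capacity formula follows the classical arguments of rate–distortion theory (Berger, 1971; Cover and Thomas, 2006). The NP-hardness proof encodes Label Cover by linear equations, as in Guruswami et al. (2016). Using codes to create gaps under the Strong Exponential Time Hypothesis goes back to Abboud et al. (2017).

## 3. Problem setting

We use the setting of Kitaoka (2026) with integer regions and the probability simplex $\Theta=\Delta^{d-1}$. An instance has $N$ observations. Observation $n$ consists of a finite region $X_n\subset\mathbb Z^d$ and an action $x^n\in X_n$. The learner knows the actions and a bound $R\ge2$ on the absolute values of all coordinates.

The forward problem is $\max_{x\in X_n}\langle\theta,x\rangle$. An instance is *realizable* if, for some $\theta^*\in\Theta$ and every $n$, this problem has a unique optimal solution and that solution is at least $x^n$ in every component.

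An *oracle call* returns a maximizer of a given linear function over $X_n$ or over $\{x\in X_n\mid x\ge x^n\}$. An algorithm is *oracle-polynomial* if its running time, with calls at unit cost, is polynomial in $d$, $N$ and $\log R$. An instance is *explicit* if each $X_n$ is given as a list of points, each written by listing its nonzero entries in binary.

The *improvement set* of observation $n$ is
$$B_n:=\{x-x^n\mid x\in X_n,\ x\ge x^n\},$$
and we put $\mathcal B:=B_1+\dots+B_N$. We identify a branch with its total improvement $y\in\mathcal B$. For a compact set $S$, let $h_S(\theta):=\max_{y\in S}\langle\theta,y\rangle$.

**Definition 3.1.** A *pattern* is a finite set $B\subset\mathbb Z^{r_0}_{\ge0}$ with $0\in B\ne\{0\}$. An instance *has pattern $B$* if, for each $n$, we have $B_n=A_nB$ for a nonnegative integer matrix $A_n$.

For example, let $S_k:=\{0,e_1,\dots,e_k\}$. This is the improvement set of an agent who leaves room for one of $k$ items. An instance has pattern $S_k$ exactly when each $B_n$ has at most $k$ nonzero points.

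## 4. Performance metric

The empirical suboptimality loss and the empirical OS loss are
$$\bar\ell^{\rm sub}(\theta)=\frac1N\sum_{n=1}^N\bigl(h_{X_n}(\theta)-\langle\theta,x^n\rangle\bigr),\qquad \bar\ell^{\rm OS}(\theta)=\bar\ell^{\rm sub}(\theta)-\frac1Nh_{\mathcal B}(\theta).$$
They satisfy $0\le\bar\ell^{\rm OS}\le\bar\ell^{\rm sub}$ on $\Theta$.

**Definition 4.1.** For $\rho\in[0,1]$, let
$$\ell_\rho:=(1-\rho)\bar\ell^{\rm sub}+\rho\,\bar\ell^{\rm OS}=\bar\ell^{\rm sub}-\frac\rho Nh_{\mathcal B}.$$
A weight $\hat\theta\in\Theta$ is a *$\rho$-solution* if $\bar\ell^{\rm OS}(\hat\theta)\le\min_{\Theta}\ell_\rho$.

The requirement becomes stronger as $\rho$ grows. Every minimizer of $\bar\ell^{\rm sub}$ is a $0$-solution. The $1$-solutions are the global minimizers of $\bar\ell^{\rm OS}$, and they include every outperforming weight.

On a realizable instance, let $\eta:=\bar\ell^{\rm sub}(\theta^*)$ be the agent's mean regret. A $\rho$-solution has OS loss at most $(1-\rho)\eta$. Our lower bounds use only this consequence.

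The *convex subproblem* of a vector $y$ is
$$\min_{\theta\in\Theta}\ \bar\ell^{\rm sub}(\theta)-\frac1N\langle\theta,y\rangle. \tag{1}$$

**Remark 4.2.** For rational polyhedra of polynomial facet or vertex complexity, exact linear optimization and separation reduce to each other in polynomial time (Grötschel et al., 1988, Theorem 6.4.9). The epigraph of $\bar\ell^{\rm sub}$ can be separated with $N$ calls. Hence (1) can be solved exactly in oracle-polynomial time for any $y$ of polynomial encoding length.

## 5. Proposed methods

### 5.1. One convex program

Let $a(B)$ be the componentwise maximum of a finite set $B\subset\mathbb Z_{\ge0}^r$, and define
$$\rho_{\rm KS}(B):=\max\{\rho\in[0,1]\mid \rho\,a(B)\le y\text{ for some }y\in\operatorname{Conv}B\}.$$
Regard the coordinates as players who bargain over the improvement. Then $\rho_{\rm KS}(B)$ is the common share of their ideal gains in the solution of Kalai and Smorodinsky (1975). For instance, $\rho_{\rm KS}(S_k)=1/k$.

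**Proposition 5.1.** Suppose that $\rho\le\rho_{\rm KS}(B_n)$ for all $n$. Then every solution of (1) with $y=\rho\sum_na(B_n)$ is a $\rho$-solution. The hypothesis holds if the instance has pattern $B$ and $\rho\le\rho_{\rm KS}(B)$.

*Proof.* For $\theta\ge0$ we have $\rho h_{B_n}(\theta)\le\rho\langle\theta,a(B_n)\rangle\le h_{B_n}(\theta)$. So the objective of (1) lies between $\bar\ell^{\rm OS}$ and $\ell_\rho$. For the last claim, if $z\in\operatorname{Conv}B$ and $z\ge\rho\,a(B)$, then $A_nz\ge\rho A_na(B)\ge\rho\,a(A_nB)$. ∎

Each $a(B_n)$ is computed with $d$ calls, so this method needs no prior knowledge of the improvement sets.

### 5.2. DC optimization with restarts

DC optimization alternates between choosing a branch that maximizes $\langle\theta,y\rangle$ and solving (1) for it. With exact subproblems it returns a $0$-solution. Started from the uniform weight, it guarantees nothing more.

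**Example 5.2.** Let $N=1$, $x^1=0$ and $X_1=\{0,b,b',c,c'\}$, where $M\ge3$ is an integer and
$$b=(M,0,0),\quad b'=(0,1,M),\quad c=(M-1,M-1,-1),\quad c'=(-1,M-1,4M^2).$$
The weight $e_1$ realizes the instance, and $\ell_\rho(e_1)=(1-\rho)M$.

The uniform weight selects the branch $b'$. With $\lambda=1/(2M)$, the objective of its subproblem is at least
$$\langle\theta,(1-\lambda)c+\lambda c'-b'\rangle=\langle\theta,(M-\tfrac32,\ M-2,\ M-1+\lambda)\rangle,$$
and it equals $M-2$ at $e_2$. Thus $e_2$ is the unique minimizer. It selects $b'$ again, so the method stops with OS loss $M-2$. This is not a $\rho$-solution when $\rho>2/M$, whereas Proposition 5.1 gives a $\frac12$-solution.

We therefore start from several branches.

**Definition 5.3.** A nonempty set $\mathcal C\subseteq\mathcal B$ is a *$\rho$-cover* if $h_{\mathcal C}(v)\ge\rho\,h_{\mathcal B}(v)$ for all $v\ge0$. The smallest size of a $\rho$-cover is $K_\rho(\mathcal B)$.

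**Proposition 5.4.** Solve (1) for every branch of a $\rho$-cover $\mathcal C$, and let $\hat\theta$ be the solution with the smallest optimal value. Then $\hat\theta$ is a $\rho$-solution. If the improvement sets are known, $K_\rho(\mathcal B)\cdot\operatorname{poly}(d,N,\log R)$ calls therefore suffice.

*Proof.* We have $\bar\ell^{\rm OS}(\hat\theta)\le\min_\Theta(\bar\ell^{\rm sub}-h_{\mathcal C}/N)\le\min_\Theta\ell_\rho$. ∎

This method runs one DC iteration from each branch of $\mathcal C$. Further iterations preserve the guarantee.

## 6. Oracle complexity analysis

This section shows that Proposition 5.4 is optimal up to polynomial factors and evaluates $K_\rho$. The proofs are in Appendix B.

**Theorem 6.1.** Let $B_1,\dots,B_m\subseteq\{0,\dots,R_0\}^r$ contain $0$, let $\mathcal B=B_1+\dots+B_m\ne\{0\}$, and let $\rho\in(0,1]$ be rational. There is a finite family of realizable instances with the following properties.

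1. We have $N=m+1$ and $d=r+m+1$, and $\log R$ is polynomial in $r$, $m$, $\log R_0$ and the encoding length of $\rho$.
2. The improvement sets are $B_1,\dots,B_m$, padded with zeros, and $\{0\}$. The instances differ only in $X_{m+1}$.
3. If a randomized algorithm makes at most $T$ calls and returns a $\rho$-solution of each instance with probability at least $1/2$, then
$$T+1\ge\frac{K_\rho(\mathcal B)}{2\Lambda},\qquad \Lambda:=1+(r+1)\ln(|\mathcal B|+1).$$

The bound holds for oracles that break ties lexicographically, even if a call may impose arbitrary additional constraints.

The factor $\Lambda$ is polynomial because $|\mathcal B|\le(mR_0+1)^r$. The number $K_1(\mathcal B)$ counts the branches that uniquely maximize some nonnegative weight. For global minimization, no algorithm saves more than a polynomial factor over trying all of them in the worst case.

For a pattern $B$, the largest covering number arises from $m$ copies on disjoint coordinates, whose sum is the Cartesian power $B^m$. A *channel* on $B$ is a family $W=(W_b)_{b\in B}$ of distributions on $B$. Let $I(\pi,W)$ be the mutual information between input and output, in nats, when the input has distribution $\pi$.

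**Definition 6.2.** A channel is *$\rho$-admissible* if $\sum_yW_b(y)\,y\ge\rho\,b$ for every $b\in B$. Set
$$E(B,\rho):=\min_{W\ \rho\text{-admissible}}\ \max_\pi I(\pi,W).$$

Thus $E(B,\rho)$ is the least capacity of a channel whose mean output keeps a fraction $\rho$ of each component of its input.

**Theorem 6.3.** For every pattern $B$ and $\rho\in(0,1]$, there is a constant $c$ such that
$$e^{mE(B,\rho)}\le K_\rho(B^m)\le(m+1)^c\,e^{mE(B,\rho)}\qquad(m\ge1).$$
Moreover, $E(B,\rho)=0$ if and only if $\rho\le\rho_{\rm KS}(B)$.

**Corollary 6.4.** Fix a pattern $B$ and a rational $\rho\in(0,1]$. Consider instances of pattern $B$ with known matrices $A_n$.

1. A $\rho$-solution can be found with $e^{NE(B,\rho)}\operatorname{poly}(d,N,\log R)$ calls.
2. For $N\ge2$, success probability $1/2$ requires $e^{NE(B,\rho)}/N^{O(1)}-1$ calls in the worst case, even on realizable instances with $d=O(N)$ and $\log R=N^{O(1)}$.

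**Example 6.5 (At most $k$ improvements).** For fixed $k\ge2$ and $\rho\ge1/k$,
$$E(S_k,\rho)=D(\rho\|1/k):=\rho\ln(k\rho)+(1-\rho)\ln\frac{1-\rho}{1-1/k}.$$
For this pattern the matrices need not be known. When $k=2$, closing half of the gap takes one convex program. Up to polynomial factors, three quarters takes $(1.139\ldots)^N$ calls and the whole gap takes $2^N$.

Improvement sets may also be exponentially large and accessible only through the oracle. The following theorem covers that case.

**Theorem 6.6.**

1. An oracle-polynomial algorithm finds a $\frac1{3\sqrt d}$-solution of every instance, without knowing the improvement sets.
2. For every $c$ there is a $c'$ such that, for all large $d$, finding a $\frac{c'}{\sqrt d}$-solution with probability $1/2$ requires more than $d^c$ calls. This holds on realizable instances with $N=2$ and $\log R$ bounded by a polynomial in $d$ that does not depend on $c$.

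## 7. Lower bounds for explicit instances

The last region in Theorem 6.1 can have exponentially many points. The threshold $\rho_{\rm KS}$ persists when every region is listed in the input. The proofs are in Appendix C.

**Theorem 7.1.** Fix a pattern $B$ and a rational $\rho$ with $\rho_{\rm KS}(B)<\rho\le1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a $\rho$-solution of every realizable explicit instance of pattern $B$.

Hence Proposition 5.1 gives the best polynomial-time constant for every pattern, unless $\mathrm P=\mathrm{NP}$.

The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $\nu$ variables has no $O(2^{(1-\varepsilon)\nu})$-time algorithm.

**Theorem 7.2.** Fix a rational $\rho\in(0,1]$ and an integer $m$ with $j:=\lceil\rho m\rceil\ge2$. Consider explicit instances of length $L$ with $N=m+1$ and $B_{m+1}=\{0\}$.

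1. A $\rho$-solution can be found by solving at most $\binom mjL^j$ convex subproblems.
2. Under SETH, for no $\varepsilon>0$ does a deterministic algorithm find a $\rho$-solution of every realizable such instance in time $O(L^{j-\varepsilon})$.

## 8. Conclusion

For integer programs with weights in the simplex and known improvement sets, restarting DC optimization from a smallest cover has optimal worst-case oracle complexity up to polynomial factors. For a fixed pattern, one convex program closes the Kalai–Smorodinsky fraction of the gap between the two losses. Any larger fraction is NP-hard, and its oracle cost grows at the rate $E(B,\rho)$.

Two questions remain open. First, we do not know whether $E(B,\rho)$ is also the running-time exponent for explicit instances of a fixed pattern, since the improvement sets in Theorem 7.2 grow with the input. Second, the dimension in Theorem 6.1 grows with the number of observations, so the theorem does not determine the cost when $d$ is fixed and $N$ is large.

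## Appendix A. Construction of the hard instances

All lower bounds use one construction. Its data are:

- finite sets $B_1,\dots,B_m\subset\mathbb Z^r_{\ge0}$ containing $0$, with $h:=\sum_nh_{B_n}$;
- a finite nonempty set $U\subset\mathbb Q^r$;
- rationals $0<\rho'<\rho\le1$ and an integer $Z\ge2$.

Write the points of $\mathbb R^d$ as $(v,t,\sigma)\in\mathbb R^r\times\mathbb R^m\times\mathbb R$. For $u\in U$, set
$$g_u:=(u,-\mathbf 1_m,m)+\frac{1-\rho'}Z\mathbf 1_d,$$
and let $M$ be a positive integer that makes every $Mg_u$ integral. The instance $\mathcal I(U)$ has $N=m+1$, all actions equal to $0$, and
$$X_n:=\{(b,0,0)\mid b\in B_n\}\cup\{(0,e_n,-1)\}\quad(n\le m),\qquad X_{m+1}:=\{0\}\cup\{Mg_u\mid u\in U\}.$$
Each of the points $(0,e_n,-1)$ and $Mg_u$ has a negative entry. So the improvement sets are $B_1,\dots,B_m$, padded with zeros, and $\{0\}$.

A *witness* is a vector $v^*\ge0$ with
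$$h(v^*)=1,\qquad\|v^*\|_1<Z-1,\qquad h_U(v^*)<\rho'.$$

**Lemma A.1.** If a witness exists, then $\mathcal I(U)$ is realizable, and every $\rho$-solution $(v,t,\sigma)$ satisfies $h_U(v)<h(v)$.

*Proof.* The two inequalities defining a witness are strict. After a small perturbation within the orthant and a rescaling, we may assume that $v^*$ has a unique maximizer on each $B_n$. For small $\delta>0$, put
$$\sigma^*:=\frac{Z-1-\|v^*\|_1+m\delta}{m+1},\qquad t_n^*:=\sigma^*+h_{B_n}(v^*)-\delta,\qquad\theta^*:=\frac{(v^*,t^*,\sigma^*)}Z.$$
Then $\sigma^*\ge\delta$ and the entries of $\theta^*$ sum to $1$, so $\theta^*\in\Theta$.

Under $\theta^*$, the point $(0,e_n,-1)$ has value $(h_{B_n}(v^*)-\delta)/Z$, which is less than that of the best point of $B_n$. Moreover, for small $\delta$,
$$Z\langle\theta^*,g_u\rangle=\langle v^*,u\rangle-\rho'+m\delta<0.$$
Hence $\theta^*$ realizes the instance, $N\bar\ell^{\rm sub}(\theta^*)=1/Z$, and $N\ell_\rho(\theta^*)=(1-\rho)/Z$.

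Now take any $\theta=(v,t,\sigma)\in\Theta$ and $u\in U$. The OS loss of the last observation is at least $\max\{0,M\langle\theta,g_u\rangle\}\ge\langle\theta,g_u\rangle$. Therefore
$$N\bar\ell^{\rm OS}(\theta)\ge\sum_{n=1}^m\bigl(t_n-\sigma-h_{B_n}(v)\bigr)+\langle\theta,g_u\rangle=\langle v,u\rangle-h(v)+\frac{1-\rho'}Z.$$
For a $\rho$-solution the left side is at most $(1-\rho)/Z$. Thus $\langle v,u\rangle-h(v)\le(\rho'-\rho)/Z<0$. ∎

## Appendix B. Proofs for the oracle complexity analysis

### B.1. Preliminaries

Let $\mathcal B\subset\mathbb Z^r_{\ge0}$ be finite with $0\in\mathcal B\ne\{0\}$, and let $\rho\in(0,1]$. For $v\ge0$ with $h_{\mathcal B}(v)>0$, the *cap* of $v$ is
$$C(v):=\{y\in\mathcal B\mid\langle v,y\rangle\ge\rho\,h_{\mathcal B}(v)\}.$$
A subset of $\mathcal B$ is a $\rho$-cover exactly when it meets every cap. The next lemma is the usual rounding of a fractional cover (cf. Lovász, 1975).

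**Lemma B.1.** If a distribution on $\mathcal B$ gives every cap probability at least $p>0$, then $K_\rho(\mathcal B)\le\Lambda/p$.

*Proof.* Halfspaces in $\mathbb R^r$ have VC dimension $r+1$. By Sauer's lemma there are at most $(|\mathcal B|+1)^{r+1}=e^{\Lambda-1}$ caps. Draw $\lfloor\Lambda/p\rfloor>(\Lambda-1)/p$ independent points. Each cap is missed with probability less than $e^{-(\Lambda-1)}$, so some outcome meets all caps. ∎

### B.2. Proof of Theorem 6.1

*Step 1 (the instances).* Let $C=C(v)$ be a cap. We may assume that $h_{\mathcal B}(v)=1$ and that $v$ vanishes on every coordinate on which $\mathcal B$ vanishes. Since $\mathcal B$ is integral and nonnegative, $v\in[0,1]^r$.

Let $y^*\in\mathcal B$ attain $h_{\mathcal B}(v)$. Minimize $\alpha$ over $(v',\alpha)$ subject to
$$v'\in[0,1]^r,\quad\langle v',y^*\rangle=1,\quad\langle v',y\rangle\le1\ \ (y\in\mathcal B),\quad\langle v',y\rangle\le\alpha\ \ (y\in\mathcal B\setminus C).$$
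Let $(v_C,\alpha_C)$ be optimal. Taking $v'=v$ shows that $\alpha_C<\rho$, and $0\notin C$ shows that $\alpha_C\ge0$. By Cramer's rule, $\alpha_C$ has encoding length polynomial in $r$ and $\log(mR_0+1)$.

Set $\rho':=(\rho+\max_C\alpha_C)/2$ and $Z:=r+2$, and use one $M$ for all $u\in\mathcal B$. The family consists of the instances $\mathcal I(\mathcal B\setminus C)$, with a common bound $R$. The vector $v_C$ is a witness for $\mathcal I(\mathcal B\setminus C)$. This gives realizability and properties 1 and 2.

*Step 2 (the distribution).* Consider the finite zero-sum game in which one player picks $y\in\mathcal B$, the other picks a cap $C$, and the first wins if $y\in C$. Its value $p$ is positive, and Lemma B.1 gives $p\le\Lambda/K_\rho(\mathcal B)$. By the minimax theorem, there is a random cap $C$ with $\Pr(y\in C)\le p$ for every $y\in\mathcal B$.

*Step 3 (indistinguishability).* Fix the random choices of the algorithm and run it on $\mathcal I(\mathcal B)$ for at most $T$ calls. Let $S$ contain every $u$ for which a call to $X_{m+1}$ returned $Mg_u$. If the run outputs a weight $(v,t,\sigma)$, add to $S$ one maximizer of $\langle v,\cdot\rangle$ on $\mathcal B$. Then $|S|\le T+1$.

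Suppose that $S\cap C=\emptyset$. The regions of $\mathcal I(\mathcal B\setminus C)$ are subsets of those of $\mathcal I(\mathcal B)$ and contain every returned point. Each call therefore has the same answer on both instances, whatever constraints it imposes. So the two runs coincide. Any output satisfies $h_{\mathcal B\setminus C}(v)=h_{\mathcal B}(v)$, and by Lemma A.1 it is not a $\rho$-solution.

The success probability on the random instance is thus at most $(T+1)p\le(T+1)\Lambda/K_\rho(\mathcal B)$. ∎

### B.3. Proof of Theorem 6.3

Write $E=E(B,\rho)$, and let $D(\cdot\|\cdot)$ denote relative entropy. We use four standard facts (Cover and Thomas, 2006).

- (a) The function $I(\pi,W)$ is continuous, concave in $\pi$ and convex in $W$.
- (b) If $b_1,\dots,b_m$ are independent, then $I(b_1,\dots,b_m;Y_1,\dots,Y_m)\ge\sum_nI(b_n;Y_n)$.
- (c) We have $\max_\pi I(\pi,W)=\min_\mu\max_bD(W_b\|\mu)$.
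- (d) Let $z\in\mathbb Z_{\ge0}^B$ sum to $s$. Then $s$ independent draws from $\mu$ have counts $z$ with probability at least $(s+1)^{-|B|}e^{-sD(z/s\|\mu)}$.

*Step 1 (lower bound).* The admissible channels form a compact convex set containing the identity. By (a) and the minimax theorem, some $\pi$ satisfies $I(\pi,W)\ge E$ for every admissible $W$.

Let $\mathcal C$ be a $\rho$-cover of $B^m$. For each $\mathbf b\in B^m$, some distribution on $\mathcal C$ has mean at least $\rho\mathbf b$. Otherwise a nonnegative vector would strictly separate $\rho\mathbf b$ from $\operatorname{Conv}\mathcal C-\mathbb R_{\ge0}^{mr_0}$, contradicting Definition 5.3.

Draw $\mathbf b\sim\pi^m$, and then draw $Y$ from this distribution. Given $b_n=b$, the mean of $Y_n$ is at least $\rho b$. These conditional laws form an admissible channel, if we use the point mass at $b$ whenever $\pi(b)=0$. By (b),
$$\ln|\mathcal C|\ge I(\mathbf b;Y)\ge\sum_nI(b_n;Y_n)\ge mE.$$

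*Step 2 (upper bound).* Let $W$ attain $E$. By (c), there is a $\mu$ with $D(W_b\|\mu)\le E$ for all $b$. We show that $\mu^m$ gives every cap probability at least $(m+1)^{-O(1)}e^{-mE}$, where the constants depend only on $B$ and $\rho$. Lemma B.1 then gives the upper bound, since $\Lambda=O(m^2)$.

Fix $v=(v_1,\dots,v_m)\ge0$, and let $b_n$ maximize $\langle v_n,\cdot\rangle$ on $B$. Consider a nonempty class $J=\{n\mid b_n=b\}$. Let $s=|J|$, and let $\bar v$ be the mean of the $v_n$ over $J$. The polytope
$$\Bigl\{z\in\mathbb R^B\Bigm|\sum_yz_y=s,\ \ \lfloor sW_b(y)\rfloor\le z_y\le\lceil sW_b(y)\rceil\Bigr\}$$
has integral vertices and contains $sW_b$. By admissibility, one of its vertices $z$ satisfies
$$\Bigl\langle\bar v,\sum_yz_y\,y\Bigr\rangle\ge\rho s\langle\bar v,b\rangle=\rho\sum_{n\in J}h_B(v_n).$$

Take any sequence $(y_n)_{n\in J}$ with counts $z$. The mean of $\sum_{n\in J}\langle v_n,y_n\rangle$ over its $s$ cyclic shifts equals the left side above. Hence at least a fraction $1/s$ of the sequences with counts $z$ satisfy
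$$\sum_{n\in J}\langle v_n,y_n\rangle\ge\rho\sum_{n\in J}h_B(v_n). \tag{2}$$

The vector $z$ is supported on the support of $W_b$, and $|z_y-sW_b(y)|\le1$. Bounding relative entropy by the $\chi^2$-divergence gives $sD(z/s\|W_b)=O(1)$. Therefore
$$sD(z/s\|\mu)=sD(z/s\|W_b)+\sum_{y:\,z_y>0}z_y\ln\frac{W_b(y)}{\mu(y)}\le sE+O(1).$$
Sequences with the same counts are equally likely. By (d), the event (2) thus has probability at least $(m+1)^{-O(1)}e^{-sE}$.

There are at most $|B|$ classes, and their events are independent. If all of them occur, the drawn branch lies in $C(v)$. Multiplying the probabilities proves the claim.

*Step 3 (the threshold).* By (c), a channel has capacity zero exactly when all $W_b$ coincide. Such a channel is admissible exactly when its common mean dominates $\rho b$ for all $b$, that is, dominates $\rho\,a(B)$. This is possible exactly when $\rho\le\rho_{\rm KS}(B)$. ∎

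### B.4. Proofs of Corollary 6.4 and Example 6.5

Let $A=[A_1\cdots A_N]$. Then $\mathcal B=AB^N$, and $h_{A\mathcal C}(\theta)=h_{\mathcal C}(A^\top\theta)$ with $A^\top\theta\ge0$. So $A$ maps $\rho$-covers to $\rho$-covers. Part 1 follows from Proposition 5.4 and Theorem 6.3. For part 2, apply Theorems 6.1 and 6.3 to $N-1$ copies of $B$ on disjoint coordinates.

For $S_k$, let $W_{e_i}$ put mass $\rho$ on $e_i$ and spread the rest equally over the other unit vectors. Let $W_0$ and $\mu$ be uniform on the unit vectors. This channel is admissible, so (c) gives $E\le D(\rho\|1/k)$.

Conversely, every $\mu$ has $\mu(e_i)\le1/k$ for some $i$, and admissibility forces $W_{e_i}(e_i)\ge\rho$. The data processing inequality gives $D(W_{e_i}\|\mu)\ge D(\rho\|1/k)$. By (c), $E\ge D(\rho\|1/k)$.

It remains to dispense with the matrices when $|B_n|\le k+1$. Start with $B_n'=\{0\}$. Describe $\operatorname{Conv}B_n'$ by at most $2d+2^{k+1}$ inequalities, maximize each left side over $B_n$ with one call, and add a violating point if there is one. After at most $k+1$ rounds, $h_{B_n'}=h_{B_n}$. A $\rho$-cover of $\sum_nB_n'$ is then a $\rho$-cover of $\mathcal B$. ∎

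### B.5. Proof of Theorem 6.6

*Part 1.* Put $F:=\bar\ell^{\rm sub}$, $Q:=\frac1N\operatorname{Conv}\mathcal B$, $G:=h_Q$ and $F_0:=\min_\Theta F$. Then $\bar\ell^{\rm OS}=F-G$.

For $\tau\ge F_0$, let $P:=\{\theta\in\Theta\mid F(\theta)\le\tau\}$ and $\Gamma:=\max_PG$. We first find $d+1$ candidates in $P$, one of which has $G\ge\Gamma/\sqrt d$.

Compute $\alpha_i:=\max_P\theta_i$ and $\beta_i:=\max_Qy_i$. The $i$th candidate is a weight attaining $\alpha_i$, and it has $G\ge\alpha_i\beta_i$. The last candidate is the weight in an optimal solution $(\theta,y,w)$ of
$$\max\Bigl\{\sum_iw_i\Bigm|\theta\in P,\ y\in Q,\ 0\le w_i\le\beta_i\theta_i,\ w_i\le\alpha_iy_i\Bigr\}.$$
Linear optimization over $Q$ takes $N$ calls, so Remark 4.2 applies to all these programs.

For any $\theta\in P$ and $y\in Q$, the choice $w_i=\theta_iy_i$ is feasible. Hence the optimal value is at least $\Gamma$. At the optimum, $w_i\le\sqrt{\alpha_i\beta_i}\sqrt{\theta_iy_i}$, and the Cauchy–Schwarz inequality gives
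$$\Gamma^2\le\Bigl(\sum_i\alpha_i\beta_i\Bigr)\langle\theta,y\rangle\le d\,\bigl(\max_i\alpha_i\beta_i\bigr)\,G(\theta).$$
So one candidate has $G\ge\Gamma/\sqrt d$.

Let $\rho=1/(3\sqrt d)$. The function $(\theta,\tau)\mapsto\tau-\rho G(\theta)$ is concave, so $\ell_\rho$ has a minimizer $\theta^\circ$ that comes from a vertex of the epigraph of $F$ over $\Theta$. Consequently $G^\circ:=G(\theta^\circ)$ is a rational number of polynomial encoding length.

The algorithm computes a minimizer of $F$ and the candidates for $\tau=F_0+2^i$, for all integers $i$ in a sufficiently large polynomial range. It returns the weight with the smallest OS loss.

If $F_0\le\ell_\rho(\theta^\circ)$, the minimizer of $F$ is a $\rho$-solution. Otherwise $F(\theta^\circ)<F_0+\rho G^\circ$, and in particular $G^\circ>0$. Some $i$ in the range has $\rho G^\circ\le2^i\le2\rho G^\circ$. For this $i$ we have $\theta^\circ\in P$, so one candidate has OS loss at most
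$$F_0+2\rho G^\circ-G^\circ/\sqrt d=F_0-\rho G^\circ\le\ell_\rho(\theta^\circ).$$

*Part 2.* Fix an integer $j$ and let $d$ be large. Choose a prime $q$ with $\frac12\sqrt{d-2}\le q\le\sqrt{d-2}$. Let $B_1$ consist of $0$ and the indicator vectors of the graphs in $\mathbb F_q^2$ of all polynomials of degree less than $j$. Pad these vectors with zeros to dimension $r=d-2$.

Each graph has $q$ points, and two distinct graphs share at most $j-1$. For $\rho=j/q$, the cap of each indicator vector therefore contains only that vector. Hence $K_\rho(B_1)\ge q^j$.

Apply Theorem 6.1 with $m=1$ and $R_0=1$. Here $\Lambda=O(jd\log d)$, and $\log R$ is bounded by a fixed polynomial in $d$. If $j>2c+2$, the lower bound exceeds $d^c$ for large $d$. Since $j/q\le3j/\sqrt d$, we may take $c'=3j$. ∎

## Appendix C. Proofs for explicit instances

### C.1. Proof of Theorem 7.1

A Label Cover instance consists of a bipartite graph on $V\cup V'$ and a map $\phi_e:[q]\to[q]$ for each edge $e$. All vertices of $V$ have the same positive degree. A labeling $l$ satisfies $e=(w,w')$ if $\phi_e(l(w))=l(w')$. For each $\varepsilon>0$ there is a $q$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\varepsilon^2$ of the edges (Arora et al., 1998; Raz, 1998).

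*Step 1 (constants).* Let $a=a(B)$. By linear programming duality,
$$\rho_{\rm KS}(B)=\min\{h_B(\lambda)\mid\lambda\ge0,\ \langle\lambda,a\rangle=1\}.$$
Rescaling an optimal solution gives a rational probability vector $\lambda$ with $\alpha:=\langle\lambda,a\rangle>0$ and $h_B(\lambda)=\rho_{\rm KS}(B)\alpha$.

Choose rationals $\rho_{\rm KS}(B)<\rho''<\rho'<\rho$ and an $\varepsilon>0$ with
$$h_B(\lambda)+\varepsilon\|a\|_2\le\rho''\alpha.$$
Let $\mathcal F$ be a finite multiset of maps $f:[q]\to[r_0]$ such that, for uniform $f\in\mathcal F$, the values $f(1),\dots,f(q)$ are independent with law $\lambda$. Its size is a constant.

*Step 2 (construction).* The vector $v\in\mathbb R^r$ consists of a scalar $\xi$, a block $p_w\in\mathbb R^q$ for each $w\in V\cup V'$, and a block $v_{w,f}\in\mathbb R^{r_0}$ for each $(w,f)\in V\times\mathcal F$. Place one copy of $B$ on each block $v_{w,f}$. Then $m=|V||\mathcal F|$ and $h(v)=\sum_{w,f}h_B(v_{w,f})$.

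Let $Av=0$ be the system of all equations
$$\sum_ip_w(i)=\xi,\qquad\sum_{i:\,\phi_e(i)=i'}p_w(i)=p_{w'}(i')\quad(e=(w,w')),\qquad v_{w,f}=\sum_ip_w(i)\,e_{f(i)}.$$
The entries of $A$ lie in $\{0,\pm1\}$. Set $H:=2m\|a\|_1\,r!$, and let $U$ consist of the vectors $\rho''m\alpha\,e_\xi\pm HA_i$ over all rows $A_i$ of $A$. Thus
$$h_U(v)=\rho''m\alpha\,\xi+H\|Av\|_\infty.$$
With $Z:=\lceil r/\alpha\rceil+2$, the instance $\mathcal I(U)$ has pattern $B$ and can be written down in polynomial time.

*Step 3 (completeness).* Given a satisfying labeling $l$, set $\xi=1$, $p_w=e_{l(w)}$ and $v_{w,f}=e_{f(l(w))}$. Then $Av=0$ and $h(v)=m\sum_i\lambda_ia_i=m\alpha$. So $v/(m\alpha)$ is a witness.

*Step 4 (soundness).* Suppose that no labeling satisfies more than a fraction $\varepsilon^2$ of the edges. We claim that $h(v)\le h_U(v)$ for all $v\ge0$.

First let $Av=0$. If $\xi=0$ then $v=0$, so by homogeneity we may assume $\xi=1$. Label the vertices independently according to the distributions $p_w$. An edge $(w,w')$ is satisfied with probability $\|p_{w'}\|_2^2\ge\|p_w\|_2^2$. Since the degrees in $V$ are equal, the mean of $\|p_w\|_2^2$ over $V$ is at most $\varepsilon^2$.

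For uniform $f$, the vectors $e_{f(i)}$ are independent with mean $\lambda$. Hence
$$\mathbb E_f\|v_{w,f}-\lambda\|_2^2=\sum_ip_w(i)^2\,\mathbb E_f\|e_{f(i)}-\lambda\|_2^2\le\|p_w\|_2^2.$$
The function $h_B$ is $\|a\|_2$-Lipschitz in the Euclidean norm, so
$$h(v)\le m\bigl(h_B(\lambda)+\varepsilon\|a\|_2\bigr)\le\rho''m\alpha\,\xi.$$

For general $v\ge0$ we use a sensitivity bound (Schrijver, 1986, Theorem 10.5). Suppose that two feasible systems of linear inequalities in $r$ variables have the same matrix, and that the inverses of its nonsingular submatrices have entries bounded by $\beta$. If the right sides differ by $\delta$ in the maximum norm, then every solution of one system is within $r\beta\delta$ of a solution of the other in that norm.

Our matrix has entries in $\{0,\pm1\}$, so $\beta\le(r-1)!$. Hence there is a $v'\ge0$ with $Av'=0$ and $\|v-v'\|_\infty\le r!\,\|Av\|_\infty$. The function $h(v)-\rho''m\alpha\,\xi$ is nonpositive at $v'$ and is $2m\|a\|_1$-Lipschitz in the maximum norm. At $v$ it is therefore at most $H\|Av\|_\infty$, which proves the claim.

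*Step 5 (decision).* Run the supposed algorithm on $\mathcal I(U)$ up to its time bound. Accept if it returns $(v,t,\sigma)\in\Theta$ with $h_U(v)<h(v)$. By Step 3 and Lemma A.1, every satisfiable instance is accepted. By Step 4, every instance of value at most $\varepsilon^2$ is rejected. ∎

### C.2. Proof of Theorem 7.2

*Part 1.* For $v\ge0$, the $j$ largest of the $m$ numbers $h_{B_n}(v)$ make up at least a fraction $j/m\ge\rho$ of their sum. The branches that use a nonzero improvement in at most $j$ observations therefore form a $\rho$-cover. There are at most $\binom mjL^j$ of them, and Proposition 5.4 applies.

*Part 2, Step 1 (encoding).* Take a $w$-CNF formula on $\nu$ variables. Fix a field $\mathbb F$ with $2^\kappa\ge m$ elements, and identify its elements with strings of $\kappa$ bits. After adding a constant number of unused variables, $\nu=\kappa js$ for an integer $s$.

Read an assignment as the coefficients of $s$ polynomials over $\mathbb F$ of degree less than $j$. Evaluating them at $m$ fixed distinct points gives an $m\times s$ matrix. Each variable belongs to one column, and any $j$ entries of a column determine all its variables.

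Let $S\subseteq[s]$ and $Y\in\mathbb F^{m\times S}$. For a set $J$ of $j$ rows, interpolation from these rows gives an assignment $\psi_J(Y)$ of the variables in the columns $S$. Call $Y$ *refuted* if, for every $J$, the assignment $\psi_J(Y)$ makes all literals of some clause false.

*Step 2 (construction).* Let $k:=|\mathbb F|^s=2^{\nu/j}$. Index the $r=mk$ coordinates by pairs $(n,z)\in[m]\times\mathbb F^s$, and set $B_n:=\{0\}\cup\{e_{n,z}\mid z\in\mathbb F^s\}$.

For each $S$ with $|S|\le w\binom mj$ and each refuted $Y\in\mathbb F^{m\times S}$, let $u_Y$ be the indicator vector of
$$\{(n,z)\mid z|_S\text{ is row }n\text{ of }Y\}.$$
Let $U$ consist of $0$ and these polynomially many vectors. Take $Z=3$ and a rational $\rho'\in((j-1)/m,\rho)$. The instance $\mathcal I(U)$ has length $L\le k\operatorname{poly}(\nu)$ and can be built in time $k\operatorname{poly}(\nu)$.

*Step 3 (a witness).* Suppose that a matrix with rows $Y_1^*,\dots,Y_m^*$ encodes a satisfying assignment. Put $v^*:=\frac1m\sum_ne_{n,Y_n^*}$, so that $h(v^*)=\|v^*\|_1=1$.

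A refuted $Y$ agrees with $Y^*|_S$ in at most $j-1$ rows. Indeed, agreement on a set $J$ of $j$ rows would make $\psi_J(Y)$ a restriction of the satisfying assignment. Thus $h_U(v^*)\le(j-1)/m<\rho'$, and $v^*$ is a witness.

*Step 4 (decoding).* Still assuming satisfiability, let $(v,t,\sigma)$ be a $\rho$-solution. Form $\hat Y\in\mathbb F^{m\times s}$ by taking as row $n$ a maximizer of $z\mapsto v_{n,z}$. We claim that some $\psi_J(\hat Y)$ satisfies the formula.

Otherwise, choose a falsified clause for each $J$, and let $S$ be the set of columns that these clauses involve. Then $|S|\le w\binom mj$ and $Y:=\hat Y|_S$ is refuted. Since $v\ge0$,
$$\langle v,u_Y\rangle\ge\sum_nv_{n,\hat Y_n}=h(v),$$
which contradicts Lemma A.1.

We can therefore decide satisfiability by running the supposed algorithm up to its time bound and testing $\binom mj$ assignments. The total time is
$$\bigl(2^{(1-\varepsilon/j)\nu}+2^{\nu/j}\bigr)\operatorname{poly}(\nu).$$
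Since $j\ge2$ and the exponents do not depend on $w$, this contradicts SETH. ∎
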